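# How Much Can Dynamic Population Sizes Speed Up the NSGA-II?

Claude

*Autonomous unpublished manuscript*

## Abstract

Doerr, Krejca, and Wietheger recently showed that periodically doubling the population size reduces the runtime of the NSGA-II on OneMinMax from $\Theta(n^2\log n)$ to $O(n\log n)$. We ask how much of this speed-up survives a monotone rescaling of the objectives, which changes neither the dominance relation nor the run of the static algorithm. We answer this question up to constant factors. Let $D(m)$ be the largest number of Pareto optima on a piece of the front of relative length $1/m$. Under a mild regularity condition, the mutation-based NSGA-II with current crowding distance needs $\Omega(\sum_{m=1}^n D(m))$ function evaluations, whatever rule sets its population size. The rule may know the instance, observe the run, and shrink the population. A simple self-adjusting rule matches this bound without knowing the rescaling. For example, a quadratic bias raises the optimal runtime to $\Theta(n^{3/2})$, and every order between $n\log n$ and $n^2$ occurs. We also determine the runtime of optimally tuned periodic doubling, which in general is not optimal. Finally, we show that replacing objective values by their ranks among the values seen in the initial phase restores the runtime $O(n\log n)$ for every rescaling.

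## 1 Introduction

Multi-objective evolutionary algorithms (MOEAs) search for the optimal trade-offs between conflicting objectives. These trade-offs do not depend on the scale on which each objective is measured: minimizing a radius is the same task as minimizing the enclosed area. However, most practical MOEAs, including the NSGA-II [Deb et al., 2002], also use distances between objective values, and these do depend on the scale.

For the basic runtime guarantees, this dependence is harmless. With a population four times as large as the Pareto front, the NSGA-II on OneMinMax (OMM) discards only individuals of crowding distance zero. With fair parent selection, its run is therefore unaffected by strictly increasing transformations of the objectives, and its expected runtime is $\Theta(n^2\log n)$ for all of them [Zheng and Doerr, 2023; Doerr and Qu, 2023].

The *dynamic NSGA-II* of Doerr, Krejca, and Wietheger [2025] starts with four individuals and doubles the population size after every $\tau$ evaluations. With a longer initial phase, it solves OMM in $O(n\log n)$ evaluations. Its analysis uses that individuals which are evenly spread in the objective space are also evenly spread in their numbers of ones. A rescaling breaks this link. We therefore ask: *given the spacing of the Pareto optima, what is the best runtime that any control of the population size can achieve?*

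**Our contribution.** For a rescaled OMM function, let $D(m)$ be the largest number of Pareto optima on a piece of the front of relative length at most $1/m$, and let
$$K=\sum_{m=1}^{n}D(m).$$
We prove that every way of choosing the population sizes needs $\Omega(K)$ evaluations with high probability (Theorem 3). The only condition on the function is that, in each objective, a constant fraction of the distances between neighboring Pareto optima is at least a constant fraction of their average. The bound follows from a lower bound on the population size at each point in time, counted backward from the end of the run (Theorem 4).

We then show that doubling the population size upon stagnation gives a runtime of $O(K)$ for every rescaling (Theorem 7). Hence this single rule is asymptotically optimal on each regular instance. A polynomial bias of degree $\alpha>1$ leads to an optimal runtime of $\Theta(n^{2-1/\alpha})$. For smooth objectives, the full speed-up survives if and only if they have no common critical point (Corollary 8).

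The same methods give the exact order of the runtime of the optimally tuned dynamic NSGA-II (Theorem 9). Under a polynomial bias, it is slower than our rule by a factor of $\Theta(\log^{1/\alpha}n)$.

Since no choice of population sizes avoids the polynomial loss, a remedy has to change another part of the algorithm. We show that calibrating the objectives once, from values that were evaluated anyway, gives a runtime of $O(n\log n)$ for every rescaling (Theorem 10).

| Population size | Regular rescaling | OMM | Bias of degree $\alpha>1$ |
|---|---|---|---|
| static, $N=4(n+1)$ | $\Theta(n^2\log n)$ | $\Theta(n^2\log n)$ | $\Theta(n^2\log n)$ |
| periodic doubling, best parameters (Thm. 9) | $\Theta(nD(n/\log n))$ | $\Theta(n\log n)$ | $\Theta(n^{2-1/\alpha}\log^{1/\alpha}n)$ |
| any schedule (Thm. 3) | $\Omega(K)$ | $\Omega(n\log n)$ | $\Omega(n^{2-1/\alpha})$ |
| self-adjusting (Thm. 7) | $\Theta(K)$ | $\Theta(n\log n)$ | $\Theta(n^{2-1/\alpha})$ |
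| self-adjusting, calibrated objectives (Thm. 10) | $O(n\log n)$ | $O(n\log n)$ | $O(n\log n)$ |

*Table 1: Evaluations until the population covers the Pareto front. The first row states known expected values, and the upper bound for periodic doubling on OMM is due to Doerr et al. [2025]. All rows but the first hold with probability $1-o(1)$.*

## 2 Related Work

The closest work is that of Doerr et al. [2025], who prove upper bounds for periodic doubling on OMM and OneJumpZeroJump. They build on the approximation guarantees of Zheng and Doerr [2025] for the *current crowding distance*, a selection rule going back to Kukkonen and Deb [2006]. From these two analyses we take the idea of tracking empty intervals, the averaging argument in Lemma 1(b), and the phase structure of our upper bounds.

Opris [2026] formulates the NSGA-II with general population size updates. For a rule that follows the number of non-dominated objective values, he proves a super-constant speed-up on a benchmark where reaching the front is the main difficulty. Our framework is essentially his, with as many offspring as parents and with the current crowding distance.

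The lower bounds for the NSGA-II of Doerr and Qu [2023] and Opris [2026] concern static population sizes. For dynamic ones, the only applicable bound we know is the $\Omega(n\log n)$ black-box bound of Lehre and Witt [2012]. Our Lemma 5 plays a role similar to the family trees of Witt [2006]. The main new argument is that keeping a dense part of the front populated forces the selection to keep many individuals in the sparse parts.

Runtimes of $O(n\log n)$ on OMM are also known for the (G)SEMO with diversity-based parent selection [Covantes Osuna et al., 2020] and for the NSGA-II with an archive and one-point crossover [Bian et al., 2024]. These mechanisms lie outside the model of our lower bound.

Uneven densities along the front are a standard feature of continuous benchmarks, for example the polynomial bias in DTLZ4 [Deb et al., 2005] and in the WFG toolkit [Huband et al., 2006]. Vermetten and Rook [2026] study related transformations empirically. Our two algorithmic ingredients are known in other settings. Stagnation detection was analyzed by Rajabi and Witt [2022], and rank transformations are used in multi-objective Bayesian optimization [Park et al., 2024].

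## 3 Preliminaries

We write $[a..b]$ for the integers from $a$ to $b$, $[n]$ for $[1..n]$, and $\log$ for $\log_2$. We maximize functions $f\colon\{0,1\}^n\to\mathbb R^2$, with $n$ sufficiently large. The *level* of an individual $x$ is its number of ones $|x|_1$. A population is a multi-set of individuals, and it *occupies* the levels of its members.

### Rescaled OneMinMax

OMM [Giel and Lehre, 2010] maps $x$ to $(n-|x|_1,|x|_1)$. A *rescaled OMM* is a function
$$f(x)=\bigl(g_1(|x|_1),\,g_2(|x|_1)\bigr)$$
with $g_1$ strictly decreasing and $g_2$ strictly increasing. No individual strictly dominates another, and the Pareto front has one point per level.

For $i\in[n]$, *step $i$* is the interval $[i-1..i]$. Its size in objective $j$ is
$$\gamma_j(i)=\frac{|g_j(i)-g_j(i-1)|}{|g_j(n)-g_j(0)|}.$$
For an interval $J=[a..b]$ of levels, let $\gamma_j(J)=\sum_{i=a+1}^b\gamma_j(i)$. Its *length* is $|J|=b-a$, and its *width* is $w(J)=(\gamma_1(J)+\gamma_2(J))/2$. The whole front has width one.

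For $\delta\in(0,1]$, we call $f$ *$\delta$-regular* if, for each $j\in\{1,2\}$, at least $\delta n$ steps satisfy $\gamma_j(i)\ge\delta/n$. We call $f$ *regular* if this holds with $\delta$ independent of $n$.

### Density of the Front

For real $x>0$, let $D(x)$ be the largest number of levels in an interval of width at most $1/x$, and let $K=\sum_{m=1}^nD(m)$. Place level $i$ at the point $w([0..i])$ of the real line. A segment of length $1/x$ is covered by $\lceil y/x\rceil$ segments of length $1/y$, so
$$D(y)\le D(x)\le\lceil y/x\rceil D(y)\qquad\text{for }0<x\le y.\tag{1}$$
Since $D(1)=n+1$, we have $D(m)\ge(n+1)/m$ for integers $m\geq1$. Thus $n\ln n\le K\le n(n+1)$.

### Runtime

We denote the parent population in iteration $t$ by $P_t$ and its size by $N_t$. Let $T$ be the first $t$ such that $P_t$ *covers* the Pareto front, that is, occupies all levels. The *runtime* is the number of evaluations $F=N_0+\sum_{t<T}N_t$.

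### Empty Intervals

The *span* of a population is the interval from its lowest to its highest level. An *empty interval* is an interval $[a..b]$ between two consecutive occupied levels $a<b$. If step $i$ lies in the span of $P_t$, then $I_t(i)$ denotes the empty interval of $P_t$ containing it.

An empty interval is *$\varepsilon$-wide* if its length is at least two and its width exceeds $\varepsilon$. An empty interval of $P_t$ is *hit* if an offspring in iteration $t$ has a level strictly between its endpoints.

## 4 The NSGA-II with an Arbitrary Schedule

A *schedule* is any rule that chooses the population sizes in Algorithm 1. It may be randomized and may depend on $f$ and on the whole history, including the current offspring.

> **Algorithm 1: The NSGA-II with a schedule.**
> The schedule chooses $N_0\ge4$, and $P_0$ consists of $N_0$ independent, uniformly random individuals. For $t=0,1,2,\dots$:
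> 1. Select $N_t$ parents from $P_t$. Then apply bit-wise mutation with rate $1/n$ to each, obtaining the offspring $Q_t$. Let $R_t=P_t\cup Q_t$.
> 2. The schedule chooses $N_{t+1}\in[4..2N_t]$.
> 3. Starting from $R_t$, repeatedly remove an individual of smallest current crowding distance until $N_{t+1}$ individuals remain. These form $P_{t+1}$.

Non-dominated sorting is omitted because it has no effect on our functions.

**Parent selection.** We assume that there are constants $q\in(0,1]$ and $\beta\ge1$ such that, given the history, each member of $P_t$ is selected

- **(P1)** at least once with probability at least $q$, and
- **(P2)** at most $\beta$ times in expectation.

Both fair selection (each individual once) and uniform selection qualify. Condition (P1) is the assumption of Doerr et al. [2025]. Hidden constants may depend on $q$ and $\beta$. Throughout, we use
$$p=\frac q{2e},\qquad L=\Bigl\lceil\frac{40\ln n}{p}\Bigr\rceil,\qquad t^*=\Bigl\lceil\frac{2en\ln n}{q}\Bigr\rceil .$$

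**Crowding distance.** For each objective, the remaining individuals are sorted by its value. The first and the last individual receive an infinite contribution. Every other one receives the difference between the values of its two neighbors, divided by the range of the objective in the remaining population (with $0/0=0$). The crowding distance is the sum of the two contributions, and it is recomputed after each removal. All ties may be broken arbitrarily.

**Safe iterations.** We call iteration $t$ *$\varepsilon$-safe* if every empty interval of $P_{t+1}$ that is not an empty interval of $R_t$ has width at most $\varepsilon$. Define the non-increasing function
$$\varepsilon(N)=\begin{cases}2/(N-3)&\text{if }4\le N<4(n+1),\\0&\text{if }N\ge4(n+1).\end{cases}$$
The next lemma gives two reasons for an iteration to be safe. Our upper bounds use (b), and our lower bounds use (c).

**Lemma 1.** *In every iteration $t$, the following holds.*

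*(a) $P_{t+1}$ and $R_t$ have the same span.*

*(b) The iteration is $\varepsilon(N_{t+1})$-safe.*

*(c) Suppose that $P_{t+1}$ occupies three levels in an interval of width at most $\eta$, and that its span $S$ satisfies $\gamma_1(S),\gamma_2(S)\ge\rho>0$. Then the iteration is $(\eta/\rho)$-safe.*

During safe iterations, wide intervals shrink at a constant rate.

**Lemma 2.** *With probability $1-O(1/n)$, the following holds simultaneously for all $\varepsilon\ge0$, all $t\in[0..n^3]$, all integers $\ell\ge L$, and all steps $i$ in the span of $P_t$. If iterations $t,\dots,t+\ell-1$ are $\varepsilon$-safe and $I_{t+\ell}(i)$ is $\varepsilon$-wide, then*

- *$I_t(i)\supseteq I_{t+1}(i)\supseteq\dots\supseteq I_{t+\ell}(i)$,*
- *$I_u(i)$ is hit in at least $p\ell/2$ of these iterations $u$, and*
- *$|I_t(i)|>p\ell/2$.*

## 5 A Lower Bound for All Schedules

Our main result bounds the runtime of every schedule from below.

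**Theorem 3.** *Consider Algorithm 1 with any schedule on a $\delta$-regular rescaled OMM. With probability $1-O(n^{-1/2})$, we have $F=\Omega(\delta^6K)$. In particular, $F=\Omega(K)$ for regular functions.*

Here $\delta$ may depend on $n$, and we did not optimize its exponent. The bound cannot be explained by the difficulty of finding the Pareto optima, since the rescaling does not move them in the search space. The cost comes from individuals that the selection is unable to discard. The following theorem counts them. Let $r_0=\lceil2L/p\rceil=\Theta(\log n)$.

**Theorem 4.** *There is a constant $c>0$ such that, in the setting of Theorem 3, the following holds with probability $1-O(1/n)$. If $F\le n^2$, then for all $m\in[n]$ and all integers $r$ with $r_0\le r\le c\,\delta^2D(m)$, we have $T>r$ and*
$$N_{T-r}\ge\delta^4m/8 .$$

The proof is in the appendix and has three parts. First, the population spreads over the levels at bounded speed. Hence an interval of width at most $1/m$ with $D(m)$ levels contains three occupied levels throughout the last $\Omega(D(m))$ iterations. By Lemma 1(c), these iterations are $O(1/m)$-safe, whatever the schedule does. Second, mutation keeps exploring the rest of the front during this time, and we show that well before the end, few steps still lie in wide intervals. Third, by regularity, such a population has $\Omega(m)$ members.

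The next lemma states the speed limit. A population is *$d$-dense* if every level is at distance less than $d$ from an occupied level. Let $v=1+\lceil\log(1+e\beta)\rceil$.

**Lemma 5.** *With probability $1-O(1/n)$, if $F\le n^2$, then*

*(a) all levels of $P_0$ lie between $n/3$ and $2n/3$,*

*(b) no mutation before iteration $T$ flips more than $L$ bits, and*

*(c) for all $s\in[0..\min\{T,n\}]$, the population $P_{T-s}$ is $(v\max\{s,L\})$-dense.*

Theorem 4 says nothing about the last $O(\log n)$ iterations, which matters when $K=O(n\log n)$. For this case, we use the following analogue of the bound of Lehre and Witt [2012]. We prove it directly because a schedule need not be unbiased.

**Lemma 6.** *For every schedule and every rescaled OMM, $F\ge n\ln(n)/8$ with probability $1-O(n^{-1/2})$.*

## 6 Choosing the Doubling Times Automatically

Theorem 4 suggests spending $O(D(N)+\log n)$ iterations at population size $N$. The algorithm does not know $D$, but it can observe whether its offspring still fall into wide intervals.

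> **Algorithm 2: The self-adjusting schedule.**
> Let $N_t=4$ for all $t\le t^*$, and let a counter be $0$. In each iteration $t\ge t^*$:
> 1. If an empty interval of $P_t$ of width more than $\varepsilon(N_t)$ is hit, reset the counter to $0$. Otherwise, increase it by one.
> 2. If the counter equals $L$ and $N_t<4(n+1)$, let $N_{t+1}=2N_t$ and reset the counter. Otherwise, let $N_{t+1}=N_t$.

The schedule computes widths from the objective values, normalized by their ranges in $P_t$. Once $0^n,1^n\in P_t$, these are the widths defined above. Apart from objective values, it uses only $n$ and $q$.

**Theorem 7.** *On every rescaled OMM, the self-adjusting schedule has runtime $F=O(K)$ with probability $1-O(1/n)$.*

The proof does not use (P2), and it remains valid if further offspring are created by other operators, as long as each individual is mutated with probability at least $q$.

**Performance guarantees for concrete fronts.** We say that the *optimal runtime* is $\Theta(b)$ if, with probability $1-o(1)$, some schedule has runtime $O(b)$ and each schedule has runtime $\Omega(b)$. By Theorems 3 and 7, the optimal runtime on regular functions is $\Theta(K)$.

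**Corollary 8.**

*(a) If $g_1$ or $g_2$ is affine, the optimal runtime is $\Theta(n\log n)$.*

*(b) For a constant $\alpha>1$, the optimal runtime on $\mathrm{OMM}_\alpha(x)=(n^\alpha-|x|_1^\alpha,\;|x|_1^\alpha)$ is $\Theta(n^{2-1/\alpha})$.*

*(c) Let $1\le k\le n/2$. If $g_2$ grows by $1/n$ in each of the first $k$ steps and by $1$ in all others, and $g_1=-g_2$, the optimal runtime is $\Theta(nk+n\log n)$.*

*(d) Let $g_j(i)=\phi_j(i/n)$ for fixed, strictly monotone, continuously differentiable functions $\phi_1,\phi_2$ on $[0,1]$. The optimal runtime is $\Theta(n\log n)$ if $\phi_1'$ and $\phi_2'$ have no common zero, and it is $\omega(n\log n)$ otherwise.*

By (c), the best possible speed-up over the static NSGA-II can have any order between $\log n$ and $n$, already for piecewise linear objectives with a single kink.

## 7 Using a Fixed Phase Length

The dynamic NSGA-II of Doerr et al. [2025] is the following schedule. It starts with $N=4$. After $\lceil\tau/N\rceil$ iterations at size $N$, it continues with size $\min\{2N,N_{\max}\}$. In the variant with longer initial phase, the first phase uses $\lceil\log(N_{\max}/4)\rceil\tau$ in place of $\tau$. Let $m^*=\lceil n/\log n\rceil$.

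**Theorem 9.** *On every rescaled OMM, the variant with longer initial phase, $N_{\max}=4(n+1)$, and $\tau=Cm^*D(m^*)$ for a sufficiently large integer constant $C$ has runtime $O(nD(m^*))$ with probability $1-O(1/n)$.*

*On regular functions, both variants have runtime $\Omega(nD(m^*))$ with probability $1-O(n^{-1/2})$, for every choice of $\tau$ and $N_{\max}$.*

On $\mathrm{OMM}_\alpha$, the best parameters thus give $\Theta(n^{2-1/\alpha}\log^{1/\alpha}n)$. Equal budgets for all phases suit OMM because there $N\cdot D(N)=\Theta(n)$ for all $N\le n$. Under a bias, the later phases need larger budgets than the earlier ones.

## 8 Calibrating the Objectives

While the initial population moves toward $0^n$ and $1^n$, it samples a constant fraction of the levels in every sufficiently long interval. The ranks of the sampled values therefore approximate the levels well enough to undo the rescaling.

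The *calibrated NSGA-II* is Algorithm 1 with the self-adjusting schedule and two changes.

1. $P_0$ consists of four copies of one random individual.
2. The algorithm records all objective values evaluated before iteration $t^*$. Let $\psi_j$ map the $k$-th smallest distinct recorded value of $f_j$ to $k$, interpolating linearly between these values and continuing with slope one outside their range. From iteration $t^*$ on, the selection and the schedule use $\tilde f=(\psi_1\circ f_1,\psi_2\circ f_2)$ in place of $f$.

The record holds $O(n)$ numbers and no individuals, and it costs no evaluations.

**Theorem 10.** *On every rescaled OMM, the calibrated NSGA-II has runtime $O(n\log n)$ with probability $1-O(1/n)$. The hidden constants do not depend on the rescaling.*

The proof shows that $\tilde f$ is a rescaled OMM whose value of $K$ is $O(n\log n)$ with high probability. It then applies the analysis of Theorem 7.

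## 9 Conclusion

We determined the best runtime that a dynamic population size can give the NSGA-II on each regular rescaling of OMM (Theorems 3 and 7). It ranges from $\Theta(n\log n)$ to $\Theta(n^2)$, and it is always attained by doubling upon stagnation. In particular, shrinking the population never gains more than a constant factor on these functions. A single calibration of the objectives restores the full speed-up (Theorem 10).

Our lower bounds do not cover crossover, the classic crowding distance, or binary tournament selection, which violates (P1). We also leave open the optimal runtime on irregular fronts. We do not expect $K$ to be the answer there, since one huge step makes $K$ quadratic while entering the crowding distance of at most four individuals.

## A Mathematical Tools

We use the multiplicative Chernoff bound [Doerr, 2020, Theorem 1.10.5]. The following form holds because the sum stochastically dominates a binomial random variable.

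**Lemma 11.** *Let $X_1,\dots,X_\ell$ be binary random variables with $\Pr[X_k=1\mid X_1,\dots,X_{k-1}]\ge\pi$ for all $k$. Then for $\eta\in[0,1]$,*
$$\Pr\Bigl[\sum\nolimits_kX_k\le(1-\eta)\pi\ell\Bigr]\le\exp(-\eta^2\pi\ell/2).$$

We also need three standard estimates for mutation.

**Lemma 12.** *Let $y$ arise from $x$ by bit-wise mutation, and let $M$ be the number of flipped bits.*

*(a) $E[2^M]\le e$.*

*(b) If $x$ has $z$ zeros, then $y$ has exactly $z-1$ zeros with probability at least $z/(en)$.*

*(c) If $x$ has at least $z$ zeros and $j\in[z]$, then $y$ has at most $z-j$ zeros with probability at most $\binom zjn^{-j}$.*

*The same holds for ones in place of zeros.*

*Proof.* We have $E[2^M]=(1+1/n)^n\le e$. Flipping one zero and nothing else has probability $\frac zn(1-\frac1n)^{n-1}\ge\frac z{en}$. For (c), let $x$ have $z+k$ zeros. At least $j+k$ of them must flip, which has probability at most $\binom{z+k}{j+k}n^{-j-k}$. Now apply $\binom ab\le n\binom{a-1}{b-1}$, valid for $1\le b\le a\le n$, a total of $k$ times. ∎

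## B The NSGA-II with an Arbitrary Schedule

### B.1 Proof of Lemma 1

If $R_t$ occupies a single level, there is nothing to show. Otherwise, let $N=N_{t+1}$. Each removal takes place in a population of at least $N+1\ge5$ individuals, of which at most four have infinite crowding distance. The last remaining individual on an endpoint of the span is one of these four and is therefore not removed. This proves (a).

Let $S$ be the span. For an interval $J$, let $\Delta(J)=\gamma_1(J)/\gamma_1(S)+\gamma_2(J)/\gamma_2(S)$, so that $\Delta(J)\ge2w(J)$. Let $J$ be an empty interval of $P_{t+1}$ but not of $R_t$, and consider the moment at which the last individual in its interior is removed. In both sortings, the neighbors of this individual lie on the endpoints of $J$, so its crowding distance is $\Delta(J)$. Hence at this moment,
$$\text{every individual has crowding distance at least }2w(J)>0.\tag{2}$$

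For each objective, the finite contributions sum to at most $2$. At least $N-3$ individuals have finite crowding distance, so one of them has crowding distance at most $4/(N-3)$. By (2), $w(J)\le2/(N-3)$. If $N\ge4(n+1)$, some level holds at least five individuals. One of them is neither first nor last within this level in either sorting, and it has crowding distance zero. This contradicts (2), so no such $J$ exists. This proves (b).

For (c), the three levels are also occupied at the moment considered. An individual on the middle one has all its neighbors within the given interval. Its crowding distance is thus at most $2\eta/\rho$, and (2) gives $w(J)\le\eta/\rho$. ∎

### B.2 Proof of Lemma 2

Let $X_u(i)=0$ if $I_u(i)$ exists, has length at least two, and is not hit. Let $X_u(i)=1$ otherwise. If $I_u(i)=[a..b]$, then $n-a\ge n/2$ or $b\ge n/2$. By (P1) and Lemma 12(b), an offspring on level $a+1$ or $b-1$ is created with probability at least $q/(2e)=p$. So $X_u(i)=1$ with probability at least $p$, given any history.

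By Lemma 11, $\sum_{u=t}^{t+\ell-1}X_u(i)\ge p\ell/2$ holds for all $i\in[n]$, $t\in[0..n^3]$, and $\ell\ge L$, except with probability at most
$$n(n^3+1)\sum_{\ell\ge L}e^{-p\ell/8}=O(1/n).$$
This event does not involve $\varepsilon$. Assume that it holds.

By Lemma 1(a), spans never shrink, so $I_u(i)$ exists for all $u\ge t$. Suppose that iteration $u$ is $\varepsilon$-safe and $I_{u+1}(i)$ is $\varepsilon$-wide. Then $I_{u+1}(i)$ is an empty interval of $R_u$. It is therefore contained in $I_u(i)$, and properly so if $I_u(i)$ is hit. In particular, $I_u(i)$ is $\varepsilon$-wide as well.

Backward induction from $t+\ell$ shows that the intervals are nested and all $\varepsilon$-wide. Thus $X_u(i)=1$ means that $I_u(i)$ is hit. Each of these at least $p\ell/2$ hits reduces the length by at least one, and the final length is positive. ∎

## C A Lower Bound for All Schedules

### C.1 Proof of Lemma 5

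If $F\le n^2$, then $T\le n^2$, we have $N_t\le n^2$ for all $t\le T$, and at most $n^2$ mutations occur before iteration $T$.

A random individual violates (a) with probability at most $2e^{-n/36}$ by Lemma 11. A mutation flips more than $L$ bits with probability at most $e2^{-L}$ by Lemma 12(a) and Markov's inequality. Since $2^{-L}\le n^{-100}$, union bounds give (a) and (b).

For (c), fix a level $z$ and let
$$\Phi_t=\sum_{x\in P_t}2^{-\left||x|_1-z\right|}.$$
The term of an offspring is at most $2^M$ times that of its parent, and removals only decrease the sum. By (P2) and Lemma 12(a), given any history, $E[\Phi_{t+1}]\le(1+e\beta)\Phi_t\le2^{v-1}\Phi_t$.

Fix $t\in[0..n^2]$ and $s\in[0..n]$. Condition on a history in which $N_t\le n^2$ and $P_t$ has no level at distance less than $v\max\{s,L\}$ from $z$. If $P_{t+s}$ occupies $z$, then $\Phi_{t+s}\ge1$. By Markov's inequality, this has probability at most
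$$n^2\,2^{-v\max\{s,L\}}\,2^{(v-1)s}\le n^22^{-L}.$$
A union bound over the $O(n^4)$ triples $(z,t,s)$ excludes all these events. Since $P_T$ occupies every level, taking $t=T-s$ gives (c). ∎

### C.2 Proof of Lemma 6

We may assume $N_0\le n^2$. With probability $1-e^{-\Omega(n)}$, all initial individuals have at least $n/3$ zeros, and we condition on this. Let $Z_k$ be the smallest number of zeros among the initial individuals and the first $k$ offspring, and let $\Psi_k=1/(Z_k+1)$. Given a history with $Z_k=z$, Lemma 12(c) yields
$$\begin{aligned}
E[\Psi_{k+1}-\Psi_k]&\le\sum_{j=1}^z\frac{\binom zjn^{-j}}{(z-j+1)(z-j+2)}=\sum_{j=1}^z\frac{\binom{z+2}jn^{-j}}{(z+1)(z+2)}\\
&\le\frac{(1+1/n)^{z+2}-1}{(z+1)(z+2)}\le\frac{(1+1/n)^{z+1}}{n(z+1)}\le\frac4n\Psi_k .
\end{aligned}$$
Hence $\Pr[Z_k=0]\le E[\Psi_k]\le\frac3ne^{4k/n}$. For $k=\lfloor n\ln(n)/8\rfloor$, this is at most $3/\sqrt n$. Covering the front requires sampling $1^n$, so the claim follows. ∎

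### C.3 Proof of Theorem 4

Assume that $F\le n^2$ and that the events of Lemmas 2 and 5 hold. The rest of the proof is deterministic, so we may use times defined in terms of $T$. Let
$$c=\frac{p}{2048v^2},\qquad A=\Bigl\lceil\frac{64v}{p\delta}\Bigr\rceil\le\frac{128v}{p\delta}.$$
Fix $m$ and $r$ as in the theorem, and let $s=Ar$. Then $L\le r\le s/2$ and
$$vs\le\frac{\delta D(m)}{16}\le\frac{\delta n}8.\tag{3}$$
If $T\le s$, then $P_0$ is $vs$-dense by Lemma 5(c). It then occupies a level below $n/8$, contradicting Lemma 5(a). So $T>s$. Let
$$t_0=T-s,\qquad t_1=T-2r,\qquad t_2=T-r.$$

We use three simple properties of a $d$-dense population, for an integer $d$. Any $2d$ consecutive levels include an occupied one, all empty intervals are shorter than $2d$, and fewer than $2d$ steps lie outside the span.

**Part 1: The last $s$ iterations are safe.** Let $W$ be an interval of width at most $1/m$ with $D(m)$ levels. For each $t\in[t_0..T]$, the population $P_t$ is $vs$-dense. By (3), $D(m)\ge6vs$, so $P_t$ occupies three levels of $W$.

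Moreover, fewer than $2vs\le\delta n/4$ steps lie outside the span $S$ of $P_t$. By regularity, $\gamma_j(S)\ge\frac{3\delta n}4\cdot\frac\delta n\ge\delta^2/2$ for both $j$. By Lemma 1(c), iterations $t_0,\dots,T-1$ are $\varepsilon$-safe for
$$\varepsilon=\frac2{\delta^2m}.$$

**Part 2: Few steps remain in wide intervals.** Call a step $i$ in the span of $P_{t_0}$ *bad* if $I_{t_2}(i)$ is $\varepsilon$-wide. We apply Lemma 2 to a bad step, once from $t_0$ to $t_2$ and once from $t_1$ to $t_2$. The intervals $I_t(i)$ with $t\in[t_0..t_2]$ are nested, and
$$|I_{t_0}(i)|>\frac{p(s-r)}2\ge\frac{ps}4,\qquad|I_{t_1}(i)|>\frac{pr}2\ge L .$$
By the first inequality, at most $4n/(ps)$ empty intervals of $P_{t_0}$ contain bad steps.

We claim that two bad steps $i,i'$ with $I_{t_0}(i)=I_{t_0}(i')$ also satisfy $I_{t_1}(i)=I_{t_1}(i')$. Otherwise, there is a $t\in[t_0..t_1-1]$ with $I_t(i)=I_t(i')=[a..b]$ and $I_{t+1}(i)\ne I_{t+1}(i')$. The latter two intervals lie in $[a..b]$, have disjoint interiors, and are both longer than $L$. The right endpoint of the left one is thus an occupied level of $P_{t+1}$ at distance more than $L$ from both $a$ and $b$, and hence from all levels of $P_t$. This contradicts Lemma 5(b).

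So the bad steps lie in at most $4n/(ps)$ empty intervals of $P_{t_1}$. Since $P_{t_1}$ is $2vr$-dense, each of them is shorter than $4vr$. The number of bad steps is therefore at most
$$\frac{4n}{ps}\cdot4vr=\frac{16vn}{pA}\le\frac{\delta n}4 .$$

**Part 3: The population is large.** Call step $i$ *heavy* if $\gamma_1(i)\ge\delta/n$. There are at least $\delta n$ heavy steps. At most $\delta n/4$ of them lie outside the span of $P_{t_0}$, and at most $\delta n/4$ are bad. So at least $\delta n/2$ heavy steps lie in empty intervals of $P_{t_2}$ that have length one or width at most $\varepsilon$.

A heavy step has width at least $\delta/(2n)$. Hence each such interval contains at most $\max\{1,2\varepsilon n/\delta\}=4n/(\delta^3m)$ heavy steps. Consequently, $P_{t_2}$ has at least $\delta^4m/8$ empty intervals, and thus at least this many individuals. ∎

### C.4 Proof of Theorem 3

Assume the events of Theorem 4 and Lemma 6. If $F>n^2$, the claim follows from $K\le2n^2$. If $c\delta^2K<2nr_0$, then $\delta^6K=O(n\log n)$, and the claim follows from Lemma 6.

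In the remaining case, for $r\ge r_0$ let $m_r$ be the number of $m\in[n]$ with $r\le c\delta^2D(m)$. Since $D$ is non-increasing, a positive $m_r$ is also the largest such $m$, and Theorem 4 gives $N_{T-r}\ge\delta^4m_r/8$. Exchanging the order of summation, we obtain
$$F\ge\frac{\delta^4}8\sum_{r\ge r_0}m_r\ge\frac{\delta^4}8\sum_{m=1}^n\bigl(c\delta^2D(m)-r_0\bigr)=\frac{\delta^4}8\bigl(c\delta^2K-nr_0\bigr)\ge\frac{c\,\delta^6K}{16}.\qquad∎$$

## D Runtime Guarantees

We call a population *$N$-fine* if its span is $[0..n]$ and it has no $\varepsilon(N)$-wide empty interval. As $\varepsilon(4)=2$, every population with span $[0..n]$ is $4$-fine.

**Lemma 13.** *For every schedule, with probability $1-O(1/n)$, the event of Lemma 2 holds and all $P_t$ with $t\ge t^*$ have span $[0..n]$. In this case, the following holds for all $t\in[t^*..n^3]$ and $N\ge4$.*

*(a) If $P_t$ is $N$-fine, its empty intervals have length at most $8D(N)$. If also $N\ge4(n+1)$, it covers the front.*

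*(b) If $P_t$ is $N$-fine and $N_{t+1}\ge N$, then $P_{t+1}$ is $N$-fine.*

*(c) If the empty intervals of $P_t$ have length at most $G$, if $\ell\ge2G/p+L$, and if $N_{t+1},\dots,N_{t+\ell}\ge N$, then $P_{t+\ell}$ is $N$-fine.*

*Proof.* Let $Z_t$ be the smallest number of zeros in $P_t$. It never increases by Lemma 1(a). It decreases with probability at least $qZ_t/(en)$ by (P1) and Lemma 12(b). Thus $\Pr[Z_{t^*}\ge1]\le n(1-\frac q{en})^{t^*}\le1/n$. The same holds for ones, which proves the first claim.

For (a), each empty interval has length one or width at most $\varepsilon(N)\le8/N$. So its length is at most $D(N/8)\le8D(N)$ by (1). If $\varepsilon(N)=0$, all lengths are one.

In (b) and (c), the iterations concerned are $\varepsilon(N)$-safe by Lemma 1(b). In (b), an $\varepsilon(N)$-wide empty interval of $P_{t+1}$ would be an empty interval of $R_t$ and so lie in an $\varepsilon(N)$-wide one of $P_t$. In (c), an $\varepsilon(N)$-wide empty interval of $P_{t+\ell}$ would, by Lemma 2, lie in an empty interval of $P_t$ of length more than $p\ell/2\ge G$. Both are impossible. ∎

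### D.1 Proof of Theorem 7

Assume the event of Lemma 13. *Phase $N$* consists of the iterations $t\ge t^*$ with $N_t=N$. We show by induction that it starts with all empty intervals of length at most $16D(N)$. For $N=4$, this follows from Lemma 13(a).

Let $\ell_N=\lceil32D(N)/p\rceil+L$. If the phase lasts $\ell_N$ iterations, the population is $N$-fine from then on, by Lemma 13(b) and (c). If $N\ge4(n+1)$, the front is then covered. Otherwise, no further hit resets the counter, so the phase has at most $\ell_N+L$ iterations.

When the phase ends, no $\varepsilon(N)$-wide interval was hit in its last $L$ iterations, all of which are $\varepsilon(N)$-safe. By Lemma 2 with $\ell=L$, the resulting population is $N$-fine. Its empty intervals have length at most $8D(N)\le16D(2N)$, which completes the induction. There are $O(n\log n)$ iterations in total, so the lemmas apply throughout.

The population sizes are powers of two below $8(n+1)$. Since $D$ is non-increasing, $N\cdot D(N)\le2\sum_{N/2<m\le N}D(m)$ and $\sum_{m\le16n}D(m)\le16K$. Hence
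$$F\le4+4t^*+\sum_NN(\ell_N+L)=O(K+n\log n)=O(K).\qquad∎$$

### D.2 Proof of Corollary 8

(a) Every step has width at least $1/(2n)$. So $D(m)\le2n/m+1$ and $K=O(n\log n)$. Theorem 7 and Lemma 6 give the claim.

(b) The step sizes increase with $i$, so among all intervals of a given length, the one starting at level $0$ has the smallest width. This gives $D(m)=\lfloor nm^{-1/\alpha}\rfloor+1$ and $K=\Theta(n^{2-1/\alpha})$. All steps $i>n/2$ have size $\Omega(1/n)$, so the function is regular.

(c) The range of $g_2$ lies between $n/2$ and $n$. The first $k$ steps have total width at most $1/n$, and each other step has size at least $1/n$ in both objectives. So the function is $\frac12$-regular, and $\max\{k,n/m\}\le D(m)\le k+n/m+1$ for $m\in[n]$. Summing gives $K=\Theta(nk+n\log n)$.

(d) Each $|\phi_j'|$ is bounded away from zero on some subinterval, so the function is regular. Without a common zero, $|\phi_1'|+|\phi_2'|$ is bounded away from zero on $[0,1]$. Then every step has width $\Omega(1/n)$, and $K=O(n\log n)$.

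Now let $x_0$ be a common zero and $C$ any constant. For all $m$ above a constant $m_0(C)$, both normalized objectives vary by at most $1/m$ on a subinterval of $[0,1]$ of length $C/m$ containing $x_0$. Hence $D(m)\ge Cn/m-1$ for these $m$, and $K\ge(C-o(1))\,n\ln n$. As $C$ is arbitrary, $K=\omega(n\log n)$. ∎

### D.3 Proof of Theorem 9

**Upper bound.** Assume the event of Lemma 13. We have $D(m^*)\ge n/m^*\ge\log(n)/2$ and $\tau\ge Cn$. For large $C$, the initial phase has at least $\tau\log(n)/4\ge t^*$ iterations, so it ends with a $4$-fine population.

By (1), a phase with size $N\in[8..m^*]$ has at least $\tau/N\ge C\,D(N)/2$ iterations. Since $D(N)\ge\log(n)/2$, this is at least $32D(N)/p+L$ for large $C$. If the phase starts with an $(N/2)$-fine population, the empty intervals have length at most $16D(N)$. By Lemma 13(c), it then ends with an $N$-fine population. By induction, this holds for all these phases.

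The largest such $N$ exceeds $m^*/2$. By Lemma 13(a) and (b), all later empty intervals have length at most $16D(m^*)$. Reaching size $N_{\max}$ takes $O(\tau\log n+n)=O(nD(m^*))$ evaluations. By Lemma 13(c), another $O(D(m^*))$ iterations of $4(n+1)$ evaluations each cover the front. The total number of iterations is $O(n^2)$, so the lemma applies throughout.

**Lower bound.** Assume the events of Theorem 4 and Lemma 6. As $nD(m^*)\le2n^2$, we may assume $F\le n^2$, and in particular $N_{\max}>n$. Let $r=\lfloor c\delta^2D(m^*)\rfloor$. If $r<r_0$, then $D(m^*)=O(\log n)$, and Lemma 6 gives the claim.

Otherwise, $N:=N_{T-r}=\Omega(m^*)$ by Theorem 4, so the initial phase is over at time $T-r$. The number of iterations $t\in[T-r..T-1]$ with $N_t\le n$ is at most
$$\sum_{j\ge0:\,2^jN\le n}\Bigl\lceil\frac\tau{2^jN}\Bigr\rceil\le\frac{2\tau}N+\log n .$$
If the right-hand side is at most $r/2$, then $F\ge nr/2$. If not, then $\tau\ge Nr/8$, since $r\ge r_0\ge4\log n$. Growing from $4$ to more than $n$ individuals takes at least $\log(n)-2$ complete phases, so $F\ge\tau(\log(n)-2)=\Omega(nr)$. In both cases, $F=\Omega(nD(m^*))$. ∎

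### D.4 Proof of Theorem 10

The proofs of Lemmas 2 and 13 do not use the distribution of $P_0$. They also remain valid when one rescaled OMM is replaced by another at time $t^*$, if widths from then on refer to the new function. In particular, with probability $1-O(1/n)$, levels $0$ and $n$ are recorded. In this case, $\tilde f$ is a rescaled OMM in which the interval between two consecutive recorded levels has width at least $1/n$. So an interval of width at most $1/m$ contains at most $n/m+1$ recorded levels.

We next bound the length of an interval by its number of recorded levels. Imagine that the initial phase is continued forever. Let $Y_1,Y_2,\dots$ be the successive positive increments of the highest occupied level, with $Y_k=0$ once level $n$ has been reached.

Suppose that the highest level is $n-z<n$. In one iteration, it increases with probability at least $qz/(en)$. By Lemma 12(c), applied to the four offspring, it increases by at least $j$ with probability at most $4\binom zjn^{-j}\le4z/(n\,j!)$. Conditional on an increase and on any history, the increment is thus at least $j$ with probability at most $4e/(q\,j!)$. It follows that
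$$E\bigl[2^{Y_k}\mid Y_1,\dots,Y_{k-1}\bigr]\le B:=4e^3/q .$$
By Markov's inequality, any fixed $u$ consecutive increments sum to more than $u\log B+3\log n$ with probability at most $n^{-3}$. There are at most $n$ positive increments. By a union bound, with probability $1-O(1/n)$, this happens for no block of consecutive increments. The same holds for the decrements of the lowest level.

Assume these events. Both ends of the span start at the same level and reach $0$ and $n$ by time $t^*$, and every level that they visit is recorded. Let $J$ be an interval with $u$ recorded levels. Its part above the initial level is covered by at most $u+1$ consecutive increments. Likewise, its part below is covered by at most $u+1$ consecutive decrements. Hence
$$|J|\le2(u+1)\log B+6\log n .$$
For $\tilde f$, this gives $D(m)=O(n/m+\log n)$ for all $m\in[n]$, and so $K=O(n\log n)$. The analysis of the phases in the proof of Theorem 7, applied to $\tilde f$, now yields $F=O(n\log n)$. ∎
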